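# Generic Folding Networks and Finite Automata: Maximum Norm Approximation on Real Labeled Inputs of Unlimited Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which mappings on real labeled trees of unlimited height can be approximated in the maximum norm by sigmoidal folding networks if the suitable weights must not form a Lebesgue null set. The networks compute exactly and without noise. In every fully connected layered architecture, almost every network agrees on bounded labels with a finite tree automaton, up to an arbitrarily small change of the labels. For mappings which are uniformly continuous in the labels, the best achievable error equals that of finite tree automata. For sequences, and networks without a hidden layer in the recursive part, no assumption on the mapping is needed: it can be approximated in this sense, to every accuracy on every cube of labels, if and only if it is continuous and, on every such cube, a uniform limit of finite automata.

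## 1. Introduction

A folding network encodes a tree by applying one feedforward network at every node. Hammer [8] proved that such networks approximate all measurable mappings in probability, and all continuous mappings in the maximum norm if height and labels are bounded. She also pointed out that universality fails for unlimited height, although special mappings such as tree automata remain within reach. This leaves the question of *which* mappings one network can approximate on inputs of every size.

Finite automata and tree automata can be simulated [12, 14], and filters with fading memory can be approximated [7]. Specially chosen weights achieve much more: they simulate Turing machines [10] and approximate every bounded function of the length of a sequence [9]. The converse results closest to ours change the model or restrict the memory. Casey [3] and Maass and Orponen [13] obtain regular languages when the *state is disturbed in every step*. Wang, Li, and Li [15] consider a fixed perturbation of the weights in continuous time. They assume, among other conditions, that memory decays, and conclude that it decays exponentially.

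We keep the exact model and ask only that the suitable weights do not form a null set. This is necessary whenever the recursive weights are drawn from a density, or trained weights are subject to a single random error with a density, however small. We prove the following for the standard sigmoid and labels ranging over a cube.

- On *trees*, almost every fully connected layered network is a finite automaton up to a small change of the labels (Theorem 2). For uniformly continuous mappings, this determines the best achievable error exactly (Theorem 3).
- On *sequences*, with no hidden layer in the recursive part, we characterize the mappings approximable on all cubes among *all* mappings (Theorem 4).

The main difficulty in the last result is to derive uniform continuity, which concerns unboundedly many labels, from the freedom to vary finitely many weights. As in Cobham's theorem [4], we compare independent devices which compute almost the same mapping. Ax's theorem on the exponential function [2] shows that they can be steered separately by a common input.

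## 2. The architecture

A tree is either nil, of height 0, or $a(t_1,\dots,t_k)$ with a label $a\in\mathbb R^m$ and trees $t_i$. Let $K_r=[-r,r]^m$, let $\mathcal T_r$ be the set of all trees with labels in $K_r$, and put $\|f\|_r=\sup_{t\in\mathcal T_r}|f(t)|$ for a real valued mapping $f$.

For trees of the same structure, $|t-t'|$ denotes the largest difference of corresponding label coordinates. Otherwise $|t-t'|=\infty$. **Continuity** and **uniform continuity** refer to this distance. Thus continuity concerns each structure separately, as in [8], whereas uniform continuity requires one modulus for all structures.

A mapping $g:\mathbb R^{m+kl}\to\mathbb R^l$ and an initial context $y\in\mathbb R^l$ assign a **code** to each tree:

$$\tilde g_y(\mathrm{nil})=y,\qquad \tilde g_y(a(t_1,\dots,t_k))=g(a,\tilde g_y(t_1),\dots,\tilde g_y(t_k)).$$

A folding network computes $h\circ\tilde g_y$ with a readout $h:\mathbb R^l\to\mathbb R$. Throughout, $g$ is a fully connected layered network with activation $\sigma(z)=1/(1+e^{-z})$ in all neurons. Hence

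$$g(a,s_1,\dots,s_k)=G\Big(\sigma\Big(Ba+\sum_i W_is_i+b\Big)\Big),$$

where $G$ comprises the layers after the first. The **architecture** is the list of layer sizes, and $\theta$ is the vector of all weights of $g$, biases included. The architecture is **simple** if $g$ has no hidden layer, so that $G$ is the identity. All results hold for tanh as well, by a linear change of $\theta$.

**Definition 1** *An architecture **achieves** the error $\epsilon$ for $f$ on $\mathcal T_r$ if the set of those $\theta$ for which some $y$ and some continuous $h$ satisfy*

$$\|f-h\circ\tilde g_y\|_r\le\epsilon$$

*is not a Lebesgue null set. It achieves the error **robustly** if, with $h$ a sigmoidal network with one hidden layer and linear output, the inequality holds on a nonempty open set of all parameters, including $y$ and the weights of $h$.*

In the first notion, $y$ and $h$ may depend on $\theta$ in any way. It therefore includes a random recursive part with a trained readout.

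An **automaton** $A$ on $\mathcal T_r$ consists of a grid $\Gamma=K_r\cap\eta\mathbb Z^m$ with $r/\eta\in\mathbb N$, a deterministic bottom-up finite tree automaton over the alphabet $\Gamma$, and an output for each state. It rounds every label coordinate to the nearest multiple of $\eta$, downwards in case of a tie. It then runs on the rounded tree and returns the output $A(t)$ of the state at the root.

## 3. Approximation on trees

Rounding the codes of a network causes errors which may grow with the height. We avoid them by changing the labels so that the codes need no rounding.

**Theorem 2** *In every architecture, almost every $\theta$ has the following property. For all $y$ and all $r,\delta>0$ there is an automaton $A$ with outputs in $\mathbb R^l$ such that for every $t\in\mathcal T_r$ some $t'\in\mathcal T_r$ satisfies*

$$|t-t'|\le\delta\qquad\text{and}\qquad A(t)=\tilde g_y(t').$$

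**Proof:** Let the first layer have $n$ neurons and a smallest layer have $d$ neurons. Write $G=G_2\circ G_1$, where $G_1:\mathbb R^n\to\mathbb R^d$ yields the output of this smallest layer. Either factor may be the identity.

*Step 1: the null set.* Let $\beta$ be the first column of $B$. Outside a null set, the first layer can be numbered so that $0<|\beta_1|<\dots<|\beta_n|$. Put $\chi=\lim_{\lambda\to\infty}\sigma(\lambda\beta)\in\{0,1\}^n$ and $J=DG(\chi)$. We require:

1. $Je_1,\dots,Je_d$ are linearly independent.
2. For all $i\le k$ and $j<d$, the first $j+1$ rows of $(\beta,W_iJe_1,\dots,W_iJe_j)$ form an invertible matrix.

Fix one of the finitely many orderings and sign patterns of $\beta$. The Gram determinant in condition 1 is analytic in the weights of $G$. It is nonzero if each layer passes its first $d$ inputs to its first $d$ neurons with weight 1 and all other weights vanish. Given condition 1, the vectors $W_iJe_1,\dots,W_iJe_j$ can be prescribed freely, so each determinant in condition 2 is a nonzero polynomial in $W_i$. By Fubini's theorem both conditions hold almost everywhere.

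*Step 2: the labels of a path control the code.* Consider a path of $d$ nodes with labels $a=(a_1,\dots,a_d)$, listed upwards. The net inputs of the first layer are

$$z_1=Ba_1+c_1,\qquad z_j=Ba_j+W_{i_j}G(\sigma(z_{j-1}))+c_j,$$

where $c_j$ collects the bias and the contributions of the children outside the path. All codes lie in $[0,1]^l\cup\{y\}$, so $\omega=(i_2,\dots,i_d,c_1,\dots,c_d)$ lies in a fixed compact set $\Omega$. Put $\Phi_\omega(a)=G_1(\sigma(z_d))$. The code at the top of the path is $G_2(\Phi_\omega(a))$.

We claim that for each $\omega$ the derivative of $\Phi_\omega$ has rank $d$ on a dense set. By analyticity, one such point suffices. Take $a_j=\lambda e_1$ for all $j$ and let $\lambda\to\infty$. Then $z_j=\lambda\beta+O(1)$, hence $\sigma(z_j)\to\chi$ and

$$\sigma'(z_{j,p})/\sigma'(z_{j,p'})\to0\qquad\text{for }p>p'. \tag{1}$$

Let $T_j$ be the span of the derivatives of $\sigma(z_j)$ with respect to the first coordinates of $a_1,\dots,a_j$. With $D_j=\operatorname{diag}\sigma'(z_j)$ we have $T_j=D_jU_j$, where

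$$U_1=\mathbb R\beta,\qquad U_j=\mathbb R\beta+W_{i_j}DG(\sigma(z_{j-1}))\,T_{j-1}.$$

By induction, $T_j$ has dimension $j$ for large $\lambda$ and converges to $E_j=\operatorname{span}(e_1,\dots,e_j)$. Indeed, by condition 2, $U_j$ converges to the graph of a linear mapping $E_j\to E_j^\perp$. Applying $D_j$ multiplies the coefficients of such a graph by quotients of the form (1). Finally, $DG_1(\chi)E_d=\mathbb R^d$ by condition 1. This proves the claim.

*Step 3: finitely many targets suffice.* Given $(\omega_0,a_0)\in\Omega\times K_r^d$, choose an interior point $a^*$ of $K_r^d$ with $|a^*-a_0|<\delta/4$ at which $D\Phi_{\omega_0}$ has rank $d$. By the implicit function theorem, for all $\omega$ near $\omega_0$ the equation $\Phi_\omega(a')=\Phi_{\omega_0}(a^*)$ has a solution $a'\in K_r^d$ with $|a'-a_0|<\delta/4$. Compactness now yields a finite set $Z\subset(0,1)^d$ such that every $(\omega,a)\in\Omega\times K_r^d$ admits $a'\in K_r^d$ with

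$$|a'-a|\le\delta/2,\qquad \Phi_\omega(a')\in Z. \tag{2}$$

*Step 4: the automaton.* Put $Y=G_2(Z)\cup\{y\}$ and take a grid $\Gamma$ with $\eta\le\delta$. The states are the trees of height less than $d$ with labels in $\Gamma$ and an element of $Y$ in each nil place. The output of a state is its value under recursive application of $g$. The state of nil is $y$.

On reading $\gamma\in\Gamma$ above states $q_1,\dots,q_k$, form $\gamma(q_1,\dots,q_k)$. If its height is less than $d$, this is the new state. Otherwise it contains a path of $d$ nodes ending at the root. Change the labels of this path according to (2), with a fixed choice for each of the finitely many cases. The value becomes an element of $Y$, and this element is the new state.

By induction, every $t$ has a tree $t'$ within distance $\delta$ such that the state of $t$ arises from $t'$ by replacing subtrees with their exact codes, the remaining labels being the rounded labels of $t$. The distance bound persists because a label disappears from the state as soon as (2) has been applied to it. Hence $A(t)=\tilde g_y(t')$. □

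Step 2 establishes a form of forward accessibility, which Albertini and Dai Pra [1] characterized for single layer recurrent networks. The null set depends only on the architecture.

**Theorem 3** *Let $f$ be uniformly continuous on $\mathcal T_r$, and let $e=\inf_A\|f-A\|_r$, taken over all automata.*

*(a) In every architecture, almost every $\theta$ satisfies $\|f-h\circ\tilde g_y\|_r\ge e$ for all $y$ and all $h$.*

*(b) Every error larger than $e$ is achieved robustly by a simple architecture.*

**Proof:** (a) With $A$ and $t'$ from Theorem 2, $h\circ A$ is an automaton and

$$|f(t)-h(A(t))|\le|f(t)-f(t')|+\|f-h\circ\tilde g_y\|_r.$$

The first term tends to 0 uniformly as $\delta\to0$.

(b) A continuous network cannot round, so the simulation has to tolerate undecided neurons. Fix $\epsilon>0$ and $A$ with $\|f-A\|_r\le e+\epsilon$. Choose a grid $\Gamma$ whose mesh $\eta$ is so small that $|t-t'|\le\eta$ implies $|f(t)-f(t')|\le\epsilon$. Call $u$ a *rounding* of $t$ if it has labels in $\Gamma$ and $|t-u|\le\eta$. Every rounding satisfies

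$$|A(u)-f(t)|\le e+2\epsilon. \tag{3}$$

Let $\hat t$ be the nearest rounding, with ties resolved downwards. Regard nil as a node with a new letter $\perp$ and $k$ children nil, at which $A$ takes its initial state. A *pattern* $\pi$ lists a letter for the root, letters for its children, and states of $A$ for its $k^2$ grandchildren. It determines a state $q(\pi)$ at the root and an output $o(\pi)$.

Let $M>0$. The AND of $p$ values with sum $S$ is a neuron with net input $M(S-p+\frac12)$. Their OR has net input $M(S-\frac12)$. The single layer $g(a,s_1,\dots,s_k)$ has one group of neurons for each of the following statements.

1. *The root carries $\gamma$.* For $\gamma\in\Gamma$, take the $2m$ neurons with net inputs $M(\frac34\pm(a_p-\gamma_p)/\eta)$, $p\le m$. For $\perp$, take one neuron with net input $-M/4$.
2. *Child $i$ carries $\gamma$.* Take the AND of the group for "the root carries $\gamma$" in $s_i$.
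3. *Child $i$ has pattern $\pi$.* Take the AND of the set $N(\pi)$ in $s_i$, where $N(\pi)$ is the union of the groups of types 1, 2, and 4 for the entries of $\pi$.
4. *Child $j$ of child $i$ has state $q$.* Take the OR of the neurons in $s_i$ for "child $j$ has pattern $\pi$" with $q(\pi)=q$.

Let $l$ be the number of neurons and $\kappa=1/(4l)$. Call values in $[0,\kappa]$ low and values in $[1-\kappa,1]$ high. Choose $M$ with $\sigma(1-M/4)\le\kappa$. Let $y$ have the entries $1-\kappa/2$ for statements true at nil and $\kappa/2$ for the others. We claim that the code of every $t\in\mathcal T_r$ satisfies:

> If a statement holds for $\hat t$, all neurons of its group are high. If it fails for every rounding of $t$, some neuron of its group is low.

Whenever this holds for $t$, it also holds for "the root has pattern $\pi$" with the group $N(\pi)$. The reason is that the entries of $\pi$ concern disjoint sets of labels: if each is realized by some rounding, one rounding realizes all of them.

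The claim holds at nil. For a nonempty tree, the relevant net input is at least $M/4$ in the first case and at most $-M/4$ in the second. This is immediate for type 1. For the other types it follows from the induction hypothesis and $l\kappa=\frac14$. By the choice of $M$, the induction remains valid if each net input changes by at most 1. Since labels and codes are bounded, the claim holds on a neighborhood of $(\theta,y)$.

Finally put

$$\mu_\pi(s)=\max\Big(0,\min_{\nu\in N(\pi)}s_\nu-\kappa\Big),\qquad H(s)=\frac{\sum_\pi\mu_\pi(s)\,o(\pi)}{\sum_\pi\mu_\pi(s)}.$$

All codes lie in the compact set $\{s\in[0,1]^l:\sum_\pi\mu_\pi(s)\ge\frac12\}$, on which $H$ is continuous. At the code of $t$, $H$ is a convex combination of values $A(u)$ for roundings $u$ of $t$. By [5], a network $h$ with one hidden layer approximates $H$ on this set with error less than $\epsilon$, and so do all networks with nearby weights. By (3), the total error is at most $e+3\epsilon$. □

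The use of saturated neurons follows the classical simulations [12, 14]. The treatment of undecided values is the idea of metastability-containing circuits [6].

For example, the minimax value of a game tree with real leaves has $e=0$, although arbitrarily deep leaves can decide it. The indicator of a nonregular property of the tree structure, such as "all leaves have equal depth" for $k\ge2$, has $e=\frac12$.

The mean of the labels, for $m=r=1$, has $e=1$. To see this, let an automaton have $p$ states and put $N=p!$. Then $N$ labels $1$ followed by $jN$ labels $-1$ lead to the same state as $jN$ labels $1$ followed by $N$ labels $-1$. The two means tend to $-1$ and $1$ as $j\to\infty$. Thus almost every network, of any size and with any readout, approximates the mean no better than the constant 0.

The null set in part (a) cannot be omitted, because special weights approximate every bounded function of the length of a sequence [9].

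## 4. Approximation on sequences

Theorem 3 leaves out mappings whose sensitivity to the labels grows with the input size. These are the mappings for which unlimited precision might be useful. For sequences and simple architectures we now exclude them. We write inputs as $x_1,x_2,\dots$ in the order of processing.

**Theorem 4** *Let $k=1$ and let $f$ be any real valued mapping on finite sequences over $\mathbb R^m$. The following are equivalent.*

*(i) For all $r,\epsilon>0$, some simple architecture achieves the error $\epsilon$ for $f$ on $\mathcal T_r$.*

*(ii) For all $r,\epsilon>0$, some simple architecture achieves this error robustly.*

*(iii) $f$ is continuous and, on every $\mathcal T_r$, a uniform limit of automata.*

The proof needs a strong notion of independence for weights. For $X\subset\mathbb R$, consider square systems of equations built from the unknowns, integers, and elements of $X$ by addition, multiplication, and exp. The *exponential algebraic closure* $\operatorname{ecl}(X)$ consists of the coordinates of their real solutions with nonzero Jacobian determinant. We use two facts from Kirby [11, in particular Theorems 1.1 and 1.2]. The second is a form of Ax's theorem [2].

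**(E1)** ecl is a pregeometry, so it defines *independence* and a dimension $\dim$. Its closed sets are subfields which are closed under exp and relatively algebraically closed in $\mathbb R$. In particular, independent numbers are algebraically independent.

**(E2)** For every closed $C$ and every finite real tuple $u$,

$$\operatorname{td}(u,e^u/C)\ \ge\ \operatorname{ldim}(u/C)+\dim(u/C).$$

Here td is the transcendence degree, and $\operatorname{ldim}(u/V)$ is the dimension of the $\mathbb Q$-span of $u$ modulo the $\mathbb Q$-vector space $V$.

For finite $X$, *almost every $\theta\in\mathbb R^P$ is independent over $X$*. Indeed, the set of $\theta$ with $\theta_1\in\operatorname{ecl}(X,\theta_2,\dots,\theta_P)$ is a countable union of projections of locally closed sets, hence measurable. It meets each line in the first coordinate direction in a countable set, since there are countably many systems and their nonsingular solutions are isolated. So it is null, and the same holds for the other coordinates.

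A simple network computes

$$z_n=Bx_n+Ws_{n-1}+b,\qquad s_n=\sigma(z_n).$$

Put $D_n=\operatorname{diag}\sigma'(z_n)$ and suppose that $W$ is invertible. As in control theory, call an infinite input $x$ **singular** if there are $s_0\in\mathbb R^l$ and $q_1\ne0$ such that the vectors determined by $q_n=D_nW^\top q_{n+1}$ satisfy

$$q_n^\top B=0\qquad\text{for all }n\ge1.$$

A **pair** consists of two simple networks reading the same input. We regard it as one network whose matrix $W$ has two diagonal blocks. Its weights are those of its two members.

**Lemma 5** *Given infinitely many pairs whose weights, taken together, are independent, no input is singular for all of them.*

**Proof:** Suppose $x$ is singular for all pairs, and fix $s_0,q_1$ for each. By algebraic independence, each $W$ is invertible and the first column $v$ of $W^{-1}B$ has no zero entry. Since $q_{n+1}^\top=q_n^\top D_n^{-1}W^{-1}$, each pair satisfies

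$$\sum_i v_i\,q_{n,i}\,\big(2+e^{z_{n,i}}+e^{-z_{n,i}}\big)=0,\qquad q_n\ne0. \tag{4}$$

*Step 1: the input has finite dimension.* Let $X$ be the finite set of all weights and all coordinates of $s_0,q_1$ for the first $2m$ pairs, and put $C=\operatorname{ecl}(X)$. We show by induction that every $x_n$ lies in $C^m$.

If this holds before time $n$, then $s_{n-1}$ and $q_n$ have entries in $C$ for these pairs. Stack their vectors $z_n$ into $z\in\mathbb R^p$ and their matrices $B$ into $\mathbf B$. Then $z-\mathbf Bx_n\in C^p$, so $\operatorname{td}(z/C)\le m$. In each pair, (4) makes one exponential algebraic over $C$ and the other exponentials of that pair. Therefore (E2) gives

$$\operatorname{ldim}(z/C)\le\operatorname{td}(z,e^z/C)\le m+(p-2m)=p-m.$$

So there is a rational $m\times p$ matrix $R$ of rank $m$ with $Rz\in C^m$, and hence $R\mathbf Bx_n\in C^m$. The determinant of $R\mathbf B$ is a nonzero rational polynomial in the entries of $\mathbf B$ and thus does not vanish. It follows that $x_n\in C^m$.

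If $j$ pairs with $P$ weights in total each have weights dependent over $C$, then $P\le|X|+(P-j)$, so $j\le|X|$. We can therefore fix a pair whose weights are independent over $C$.

In each of its two blocks, $q_n$ vanishes either for all $n$ or for none. If it vanishes in a block, delete that block. We are left with a network of one or two blocks for which $x$ is singular and $q_n$ is nonzero in every block. Let $l$ be its total number of neurons and $w$ its tuple of weights, of length $P$.

*Step 2: a substitution rule.* Define

$$V_n=\operatorname{span}_{\mathbb Q}(C,w,z_1,\dots,z_n),\qquad F_n=C(w,e^w,s_0,q_1,e^{z_1},\dots,e^{z_n}),$$

where vectors stand for their coordinates. The recursions show that $V_{n+1}\subset F_n$ and that $q_{n+1}$ has entries in $F_n$. Exponentials of elements of $V_n$ are algebraic over $F_n$. Consequently

$$\operatorname{td}(F_n/F_{n-1})\le\operatorname{ldim}(V_n/V_{n-1}). \tag{5}$$

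The integers $\operatorname{td}(F_n/C)-\operatorname{ldim}(V_n/C)$ are thus nonincreasing, and they are nonnegative by (E2). Hence equality holds in (5) for all $n\ge n_0$, for some $n_0\ge1$. For these $n$ we obtain:

> **(S)** Let $\lambda:V_n\to\mathbb Q$ be $\mathbb Q$-linear and zero on $V_{n-1}$, and let $\tau\in\mathbb R$. Every polynomial equation over $F_{n-1}$ satisfied by the numbers $e^{z_{n,i}}$ remains true when each $z_{n,i}$ is replaced by $z_{n,i}+\tau\lambda(z_{n,i})$.

To prove this, choose $u_1,\dots,u_d\in V_n$ representing a $\mathbb Z$-basis of the subgroup of $V_n/V_{n-1}$ generated by the $z_{n,i}$. Each $e^{z_{n,i}}$ is a Laurent monomial in the $e^{u_j}$ with a coefficient algebraic over $F_{n-1}$. Equality in (5) forces the $e^{u_j}$ to be algebraically independent over $F_{n-1}$, and hence over its algebraic closure. The equation is therefore an identity in these numbers, and we may substitute $e^{u_j+\tau\lambda(u_j)}$.

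*Step 3: the spaces $V_n$ stabilize.* Let $n>n_0$. Fix a block and an index $i$ in it with $q_{n,i}\ne0$. Then $z_{n,i}$ lies in the $\mathbb Q$-span of $V_{n-1}$ and the other coordinates of $z_n$. Otherwise (S) would let us send $z_{n,i}$ alone to infinity in (4), which is impossible.

Thus $\rho^\top z_n\in V_{n-1}\subset F_{n-2}$ for some $\rho\in\mathbb Q^l$ with $\rho_i=1$. Since $Bx_n+b$ has entries in $C(w)$, this gives

$$\sum_j(\rho^\top W)_j\,\sigma(z_{n-1,j})\in F_{n-2}.$$

After clearing denominators, we may apply (S) at time $n-1$, with any admissible $\lambda$. Subtracting the limits for $\tau\to\infty$ and $\tau\to-\infty$ yields

$$\sum_j(\rho^\top W)_j\,\operatorname{sgn}\lambda(z_{n-1,j})=0.$$

This is a rational linear relation among the weights, so all its coefficients vanish. For $j$ in the chosen block, the coefficient of $W_{ij}$ is $\operatorname{sgn}\lambda(z_{n-1,j})$. As the block and $\lambda$ were arbitrary, $V_{n-1}=V_{n-2}$. Hence all $z_n$ together span a space of finite dimension modulo $C$.

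*Step 4: the weights are free over the late states.* The spaces $\operatorname{span}_{\mathbb Q}(C,z_n:n\ge T)$ decrease with $T$. By Step 3 we can choose $T$ such that $T$ and $T+1$ give the same space $V$. Let $u$ be a basis of $V$ modulo $C$, of length $d$, and put $F=C(e^{z_n}:n\ge T)$.

Then $\operatorname{td}(F/C)\le d$, and the exponentials of elements of $V$ are algebraic over $F$. In particular $\operatorname{td}(e^w/F)\le\operatorname{ldim}(w/V)$. Moreover $V\subset F(w)$, by the recursion for $n\ge T+1$. Applying (E2) to $(u,w)$, we find

$$d+\operatorname{ldim}(w/V)+P\ \le\ \operatorname{td}(u,w,e^u,e^w/C)\ \le\ d+\operatorname{td}(w/F)+\operatorname{ldim}(w/V).$$

So $w$ is algebraically independent over $F$.

*Step 5: the contradiction.* Let $\beta$ be the first column of $B$, let $N=T+l$, and put

$$c_0=\beta,\qquad c_j=(WD_{N-1})\cdots(WD_{N-j})\,\beta\quad(1\le j<l).$$

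Since $q_N^\top c_j=q_{N-j}^\top\beta=0$, the determinant of $(c_0,\dots,c_{l-1})$ vanishes. The matrices $D_n$ occurring here have entries in $F$. By Step 4, the determinant therefore vanishes for *every* choice of $\beta$ and of the diagonal blocks of $W$, with the $D_n$ held fixed.

Let the blocks have sizes $l'$ and $l''$, with $l'=0$ if only one is present. Choose the shift $e_1\mapsto\dots\mapsto e_{l'}\mapsto0$ in the first block, the cyclic shift in the second, and $\beta=(e_1,e_1)$. The $D_n$ are positive diagonal matrices. Hence $c_0,\dots,c_{l'-1}$ project to a basis of the first block, while $c_{l'},\dots,c_{l-1}$ vanish there and form a basis of the second. This determinant is nonzero, a contradiction. □

**Proof of Theorem 4:** Clearly (ii) implies (i).

Assume (iii), and let $\|f-A\|_r\le\epsilon$ for an automaton of mesh $\eta$. By continuity, $|f(x)-A(u)|\le\epsilon$ whenever $x\in\mathcal T_r$, $u$ has labels in the grid, and $|x-u|\le\eta/2$. If $|x-x'|\le\eta$, the rounded versions of $x$ and $x'$ differ by at most $\eta$. Comparing both with their midpoint gives $|f(x)-f(x')|\le4\epsilon$. So $f$ is uniformly continuous on $\mathcal T_r$, and Theorem 3(b) yields (ii).

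Now assume (i). Then $f$ is continuous, being a uniform limit of continuous mappings on each $\mathcal T_r$. It suffices to prove uniform continuity on $\mathcal T_r$, since Theorem 3(a) then gives $e=0$.

Fix $r$ and $\epsilon$. As almost all weights are independent over any given finite set, we can successively choose simple networks $N_1,N_2,\dots$, including readouts, with jointly independent recursive weights and

$$\|f-N_i\|_{r+1}\le2^{-i}\epsilon. \tag{6}$$

Pair $j$ consists of $N_{2j-1}$ and $N_{2j}$. Its states lie in the compact set

$$S_j=([0,1]^{l'}\cup\{y'\})\times([0,1]^{l''}\cup\{y''\}),$$

where primes distinguish the two members. Let $\Psi_j(s,u)=(\Psi_j'(s',u),\Psi_j''(s'',u))$ be the state reached from $s=(s',s'')$ on the word $u$. Call $u$ *regular* for $j$ if the derivative of $\Psi_j(s,u)$ with respect to $u$ is surjective for all $s\in S_j$. Appending letters preserves regularity, because each $D_nW$ is invertible.

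*Step 1: every long word is regular for one of finitely many pairs.* In the compact space $K_r^{\mathbb N}$, let $\Sigma_{j,L}$ be the set of inputs whose prefix of length $L$ is not regular for $j$. These sets are closed and decrease with $L$.

If $x\in\Sigma_{j,L}$, then for some $s_0\in S_j$ a vector $q_L\ne0$ annihilates $\partial z_L/\partial x_n$ for all $n\le L$. With $q_n=D_nW^\top q_{n+1}$, the chain rule gives $q_L^\top\,\partial z_L/\partial x_n=q_n^\top B$. Thus the set of all $(s_0,q_1)$ with $s_0\in S_j$, $|q_1|=1$, and $q_n^\top B=0$ for $n\le L$ is nonempty. These sets are compact and nested. An input lying in $\Sigma_{j,L}$ for all $L$ is therefore singular for pair $j$.

By Lemma 5, the intersection of all $\Sigma_{j,L}$ is empty. By compactness there are $J$ and $L$ such that every word over $K_r$ of length at least $L$ is regular for some $j\le J$.

*Step 2: one word can imitate two.* Let $U$ be the compact set of words over $K_r$ with length between $L$ and $2L-1$. We claim that there are $\delta>0$ and, for each $u\in U$, an index $j=j(u)\le J$ with the following property. For all $v\in U$ with $|u-v|\le\delta$ and all $s\in S_j$, some word $u^*$ over $K_{r+1}$ satisfies

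$$\Psi_j'(s',u^*)=\Psi_j'(s',u),\qquad \Psi_j''(s'',u^*)=\Psi_j''(s'',v). \tag{7}$$

Let $u_0\in U$ be regular for $j$. By the implicit function theorem and compactness of $S_j$, there is $\alpha>0$ such that, for every $s\in S_j$, all points within $\alpha$ of $\Psi_j(s,u_0)$ are reached from $s$ by words within distance 1 of $u_0$. If $u$ and $v$ lie in a sufficiently small neighborhood of $u_0$, the right hand sides of (7) form such a point for every $s$. These neighborhoods cover $U$. A Lebesgue number of this cover provides $\delta$ and the indices $j(u)$.

*Step 3: uniform continuity.* Let $x,x'\in\mathcal T_r$ have length at least $L$ and $|x-x'|\le\delta$. Cut both at the same places into words from $U$. Obtain $x^{(j)}$ from $x$ by replacing every word $u$ with $j(u)\le j$ by the corresponding word of $x'$. Then $x^{(0)}=x$ and $x^{(J)}=x'$.

For fixed $j$, construct $x^*\in\mathcal T_{r+1}$ word by word. Where $j(u)\ne j$, copy the common word of $x^{(j-1)}$ and $x^{(j)}$. Where $j(u)=j$, insert the word $u^*$ given by (7) for the current state of pair $j$. After each word of $x^*$, the network $N_{2j-1}$ is in the same state as on $x^{(j-1)}$, and $N_{2j}$ is in the same state as on $x^{(j)}$. Hence

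$$N_{2j-1}(x^*)=N_{2j-1}(x^{(j-1)}),\qquad N_{2j}(x^*)=N_{2j}(x^{(j)}).$$

Comparing with $f(x^*)$ by means of (6) gives

$$|f(x^{(j-1)})-f(x^{(j)})|\le2\,\big(2^{-(2j-1)}+2^{-2j}\big)\,\epsilon.$$

Summation over $j$ yields $|f(x)-f(x')|\le2\epsilon$, whatever the length. The inputs of length less than $L$ form a compact set, on which $f$ is uniformly continuous as well. □

Note that the networks built in Theorem 3(b) tolerate a different small error in every step. So a mapping which satisfies (i), with exact arithmetic and fixed weights, can also be approximated in the presence of small bounded noise. This tolerance is a hypothesis in [3, 13], and here it is a consequence.

## 5. Conclusion

Outside a null set of weights, unlimited precision does not help sigmoidal folding networks to approximate uniformly continuous mappings on real labeled trees of unlimited height: their best error is that of finite tree automata. On sequences, simple architectures approximate on all cubes exactly the continuous mappings which are uniform limits of automata there.

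Some cases are not settled. We do not know whether Theorem 4 holds for $k\ge2$ or with hidden layers in the recursive part. For $k\ge2$, a large piece of a tree can receive unboundedly many codes from below, so the finite set $X$ in Lemma 5 has no counterpart. The limitations proved here also require accuracy on a full cube of labels. They say nothing about networks which need to be correct only at finitely many exact label values. Finally, the compactness arguments give no bound on the number of states.

## References

[1] F. Albertini and P. Dai Pra. Forward accessibility for recurrent neural networks. *IEEE Trans. on Automatic Control*, 40, 1995.

[2] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93, 1971.

[3] M. Casey. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation*, 8, 1996.

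[4] A. Cobham. On the base-dependence of sets of numbers recognizable by finite automata. *Mathematical Systems Theory*, 3, 1969.

[5] G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals, and Systems*, 2, 1989.

[6] S. Friedrichs, M. Függer, and C. Lenzen. Metastability-containing circuits. *IEEE Trans. on Computers*, 67, 2018.

[7] L. Grigoryeva and J.-P. Ortega. Echo state networks are universal. *Neural Networks*, 108, 2018.

[8] B. Hammer. Approximation capabilities of folding networks. In *European Symposium on Artificial Neural Networks*, pp. 33–38, 1999.

[9] B. Hammer. On the approximation capability of recurrent neural networks. *Neurocomputing*, 31, 2000.

[10] J. Kilian and H. T. Siegelmann. The dynamic universality of sigmoidal neural networks. *Information and Computation*, 128, 1996.

[11] J. Kirby. Exponential algebraicity in exponential fields. *Bulletin of the London Mathematical Society*, 42, 2010. arXiv:0810.4285.

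[12] A. Küchler. On the correspondence between neural folding architectures and tree automata. Technical report, University of Ulm, 1998.

[13] W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 10, 1998.

[14] C. W. Omlin and C. L. Giles. Constructing deterministic finite-state automata in recurrent neural networks. *Journal of the ACM*, 43, 1996.

[15] S. Wang, Z. Li, and Q. Li. Inverse approximation theory for nonlinear recurrent neural networks. In *International Conference on Learning Representations*, 2024. arXiv:2305.19190.
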